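# Least Statistically-Dependent Bases of the Spike Process: A Short Proof of the Bénichou–Saito Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** The spike process draws one of the $n$ standard basis vectors of $\mathbf R^n$ uniformly at random. Bénichou and Saito determined the orthonormal bases that minimize the mutual information of its coordinates. For $n\ge5$ these are, up to order and signs, the standard basis and one Householder reflection; the dimensions $2$, $3$ and $4$ are exceptional. We give a short, self-contained proof of this theorem for every $n\ge2$, including the description of all minimizers. It rests on three observations: 1) one yes/no question about a coordinate bounds its entropy well enough; 2) a nonzero vector with zero sum and a zero entry takes at least three values; 3) Parseval's identity for a difference of two spikes identifies the Householder reflection. We also recover their theorems for the Haar-Walsh dictionary and for all invertible linear transformations.

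*Key words and phrases:* spike process, statistical independence, best basis, entropy, Householder reflection.

## 1. Introduction

How nearly independent can a change of basis make the coordinates of a sparse signal? The question has its origin in the study of natural images. Olshausen and Field (1996) learned basis functions from image patches by asking for *sparsity*. Bell and Sejnowski (1997) asked for *statistical independence* instead, and arrived at similar functions.

To separate the two criteria in a case that can be solved exactly, Bénichou and Saito (2001, 2003) turned to the spike process. Their main theorem lists its least statistically-dependent orthonormal bases in every dimension. Saito (2004) restated the theorem, referring to their work for the proof, and went on to spikes of Gaussian amplitude. We know of no other proof. Our comparisons refer to the 2001 arXiv version; we have not examined the text of the 2003 book chapter.

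The original proof sorts basis vectors by the number of distinct values among their entries, and bounds their entropy by induction on that number. It then compares two competing bounds by differentiation and a numerically located root. This covers $n\ge6$, and $n=5$ is treated separately. The minimizers are found by solving the orthogonality equations entry by entry.

We keep the outline of Bénichou and Saito. They compare every basis with the standard one, ask whether it contains a constant vector, and note that a constant vector leaves room for at most one vector of least positive entropy. Our contribution is to replace the technical work by the following arguments.

- A single entropy bound, obtained by asking whether a coordinate equals a given value, replaces both of their bounds. The induction, the comparison of bounds and the separate case $n=5$ all disappear.
- The restriction imposed by a constant vector follows from the signs of the entries. The same observation settles $n=3$ and $n=4$.
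- Parseval's identity shows that, for $n\ge5$, a minimizer fixes a hyperplane pointwise once its vectors are suitably ordered and signed. It is therefore the identity or a reflection.

Sections 2 and 3 fix the notation and the two criteria. Section 4 states the results, all of which are due to Bénichou and Saito. Section 5 proves them, with the whole proof of the main theorem in Sections 5.2 and 5.3. Section 6 discusses where the savings come from.

## 2. Notations and Terminology

Throughout, $n\ge2$ and logarithms are to base $2$. We write $\mathbf e_1,\dots,\mathbf e_n$ for the standard basis of $\mathbf R^n$, and $\mathbf 1=(1,\dots,1)^T$.

A basis is identified with the invertible matrix $B=(\mathbf w_1,\dots,\mathbf w_n)$ that has the basis vectors as columns. Bases that differ only in the order and signs of their vectors are regarded as the same. A random vector $\mathbf X$ has coordinates $\mathbf Y=B^{-1}\mathbf X$, so $Y_i=\mathbf w_i^T\mathbf X$ when $B$ is orthonormal.

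A *dictionary* is a set of bases. Examples are the orthogonal group $\mathrm O(n)$, the group $\mathrm{SL}^\pm(n,\mathbf R)$ of matrices with determinant $\pm1$, and $\mathrm{GL}(n,\mathbf R)$.

We divide the vectors of $\mathbf R^n$ into three kinds:

- a *DC vector* is a multiple of $\mathbf 1$;
- an *offset spike at $j$* is a vector $b\mathbf 1+t\mathbf e_j$ with $t\ne0$;
- every other vector is *mixed*.

Thus a vector is mixed exactly when no value occurs more than $n-2$ times among its entries.

## 3. Sparsity vs. Statistical Independence

### 3.1 Sparsity

For $0<p\le1$, the sparsity cost of a basis is
$$\mathcal C_p(B)=E\|B^{-1}\mathbf X\|_p^p .$$
A minimizer within a dictionary is called a *best sparsifying basis* (BSB).

### 3.2 Statistical Independence

All our random variables take finitely many values, and $H$ denotes Shannon entropy. The mutual information
$$I(\mathbf Y)=\sum_{i=1}^nH(Y_i)-H(\mathbf Y)$$
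is nonnegative, and vanishes exactly when the $Y_i$ are independent. An invertible map does not change $H(\mathbf X)$. Minimizing $I(B^{-1}\mathbf X)$ is therefore the same as minimizing the *cost*
$$\mathcal C_H(B)=\sum_{i=1}^nH(Y_i).$$
A minimizer within a dictionary is called a *least statistically-dependent basis* (LSDB).

We use two more textbook facts (Cover and Thomas (1991)). First, $H(g(Z))\le H(Z)$ for every function $g$. Second, the binary entropy
$$f(x)=-x\log x-(1-x)\log(1-x)$$
satisfies $f(x)=f(1-x)$ and increases strictly from $0$ to $1$ on $[0,1/2]$.

## 4. The Spike Process

From now on $\mathbf X$ is the *spike process*: $\Pr\{\mathbf X=\mathbf e_j\}=1/n$ for $j=1,\dots,n$. In particular,
$$I(B^{-1}\mathbf X)=\mathcal C_H(B)-\log n .$$

### 4.1 The Best Sparsifying Basis

We record the answer for sparsity so that the two criteria can be compared.

**Proposition 4.1.** *For $0<p\le1$, the standard basis is the only BSB in $\mathrm{SL}^\pm(n,\mathbf R)$, and hence in $\mathrm O(n)$.*

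### 4.2 The LSDB among the Haar-Walsh Dictionary

When $n$ is a power of $2$, the Haar-Walsh dictionary is the full-depth wavelet packet dictionary of the Haar filter (Coifman and Wickerhauser (1992)). Its bases are orthonormal, and they include the standard and Walsh bases. Each of its vectors has entries $\pm2^{-k/2}$ on a block of length $2^k$, for some $k$, and vanishes elsewhere. Nothing more about it will be needed.

**Theorem 4.1.** *The Haar-Walsh dictionary has exactly one LSDB. It is the Walsh basis for $n=2,4$, and the standard basis for $n=8,16,\dots$. Its coordinates are independent only for $n=2$.*

### 4.3 The LSDB among $\mathrm O(n)$

Let
$$R_n=I_n-\frac2n\mathbf 1\mathbf 1^T$$
be the Householder reflection in the hyperplane $\mathbf 1^\perp$. The main theorem is Theorem 5.2 of Bénichou and Saito (2001).

**Theorem 4.2.** *The complete list of LSDBs in $\mathrm O(n)$ is as follows.*

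- *For $n\ge5$: the standard basis $I_n$ and the reflection $R_n$.*
- *For $n=4$: the Walsh basis*
$$\frac12\begin{bmatrix}1&1&1&1\\1&1&-1&-1\\1&-1&1&-1\\1&-1&-1&1\end{bmatrix}.$$
- *For $n=3$: the bases*
$$\left(\frac{\mathbf 1}{\sqrt3},\ \frac{\mathbf 1-3\mathbf e_j}{\sqrt6},\ \frac{\mathbf e_k-\mathbf e_\ell}{\sqrt2}\right),\qquad\{j,k,\ell\}=\{1,2,3\}.$$
- *For $n=2$: the Walsh basis $\dfrac1{\sqrt2}\begin{bmatrix}1&1\\1&-1\end{bmatrix}$.*

*These bases give independent coordinates if and only if $n=2$.*

**Remark 1.** For $n=3$, Bénichou and Saito display the basis with $j=3$. The other two come from relabeling the spike locations, which does not change the process.

### 4.4 The LSDB among $\mathrm{GL}(n,\mathbf R)$

Without orthogonality, the cost can be lowered further.

**Theorem 4.3.** *Let $n\ge3$. A basis $B$ is an LSDB in $\mathrm{GL}(n,\mathbf R)$ if and only if, after reordering the basis and relabeling the spike locations, the rows of $B^{-1}$ are*
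$$a\mathbf 1^T\quad\text{and}\quad b_k\mathbf 1^T+(c_k-b_k)\mathbf e_k^T\quad(k=2,\dots,n),\tag{4.1}$$
*with $a\ne0$ and $b_k\ne c_k$. With $d_k=1/(c_k-b_k)$, the basis vectors are then*
$$\mathbf w_k=d_k(\mathbf e_k-\mathbf e_1)\quad(k\ge2),\qquad \mathbf w_1=\frac1a\Big(\mathbf e_1-\sum_{k=2}^nb_k\mathbf w_k\Big).\tag{4.2}$$
*The LSDBs in $\mathrm{SL}^\pm(n,\mathbf R)$ are those with $a=\pm d_2\cdots d_n$.*

**Remark 2.** In $\mathrm O(n)$ with $n\ge5$, the standard basis is thus optimal for both criteria. In $\mathrm{SL}^\pm(n,\mathbf R)$ it is still the BSB, but it is not an LSDB. An LSDB may even turn every spike into a vector with no zero entry. This happens for $R_n$ with $n\ge5$, and for (4.1) whenever all $b_k$ and $c_k$ are nonzero.

**Corollary 4.1.** *For $n\ge3$, no basis in $\mathrm{GL}(n,\mathbf R)$ gives independent coordinates. The least mutual information over $\mathrm O(n)$, and the least over $\mathrm{GL}(n,\mathbf R)$, both increase strictly with $n$ and tend to $\log\mathrm e$.*

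## 5. Proofs of Propositions and Theorems

### 5.1 Proof of Proposition 4.1

**Proof.** This is a standard use of Hadamard's determinant inequality and the inequality of arithmetic and geometric means. If $\mathbf v_1,\dots,\mathbf v_n$ are the columns of $B^{-1}$, then
$$\mathcal C_p(B)=\frac1n\sum_j\|\mathbf v_j\|_p^p\ge\frac1n\sum_j\|\mathbf v_j\|_2^p\ge\Big(\prod_j\|\mathbf v_j\|_2\Big)^{p/n}\ge|\det B^{-1}|^{p/n}=1 .$$
Equality throughout forces each $\mathbf v_j$ to have a single nonzero entry, and the norms to be equal with product $1$. Thus $\mathcal C_p(B)=1$ exactly when $B$ is a signed permutation matrix. $\square$

### 5.2 Coordinate-wise Entropy of the Spike Process

For $\mathbf w\in\mathbf R^n$, the variable $\mathbf w^T\mathbf X$ is a uniformly chosen entry of $\mathbf w$. Put
$$h(\mathbf w)=H(\mathbf w^T\mathbf X),\qquad f_1=f(1/n),\qquad f_2=f(2/n).$$
The cost of an orthonormal basis is $\sum_ih(\mathbf w_i)$. A DC vector has $h=0$, and an offset spike has $h=f_1$.

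**Lemma 5.1.** *A mixed vector has $h\ge f_2$ and $h>f_1$.*

**Proof.** Mixed vectors exist only for $n\ge3$. If all entries of $\mathbf w$ are distinct, then $h(\mathbf w)=\log n>1\ge\max(f_1,f_2)$. Otherwise some value occurs $m$ times, where $2\le m\le n-2$; in particular $n\ge4$. The indicator that $\mathbf w^T\mathbf X$ takes this value is a function of $\mathbf w^T\mathbf X$. Hence $h(\mathbf w)\ge f(m/n)\ge f_2>f_1$. $\square$

### 5.3 Proof of Theorem 4.2

Orthogonality enters through two lemmas.

**Lemma 5.2.** *If an orthonormal basis contains a DC vector and an offset spike, then each of its other vectors takes at least three values, and so is mixed.*

**Proof.** The two given vectors span the same plane as $\mathbf 1$ and some $\mathbf e_j$. Any other basis vector is orthogonal to this plane, so it has zero sum and a zero $j$th entry. Being nonzero, it also has a positive entry and a negative entry. $\square$

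**Lemma 5.3.** *For $n\ge3$, the orthonormal bases made up of offset spikes are exactly $I_n$ and $R_n$.*

**Proof.** The columns of $I_n$ and $R_n$ are offset spikes. Conversely, let $B\in\mathrm O(n)$ have columns $\mathbf w_i=b_i\mathbf 1+t_i\mathbf e_{\sigma(i)}$, with signs chosen so that $t_i>0$. Then
$$\mathbf w_i^T\mathbf x=t_ix_{\sigma(i)}\qquad\text{for }\mathbf x\in\mathbf 1^\perp.\tag{5.1}$$
Put $m_j=\sum_{i:\sigma(i)=j}t_i^2$. Parseval's identity for $\mathbf x=\mathbf e_j-\mathbf e_k$ reads
$$m_j+m_k=2\qquad(j\ne k).$$
Since $n\ge3$, every $m_j$ equals $1$. So $\sigma$ is onto, hence a permutation, and every $t_i$ equals $1$.

Reorder the basis so that $\sigma(i)=i$. By (5.1), the orthogonal map $B^T$ fixes $\mathbf 1^\perp$ pointwise. It therefore sends $\mathbf 1$ to $\pm\mathbf 1$, and $B$ is $I_n$ or $R_n$. $\square$

The threshold $n=5$ comes from one inequality.

**Lemma 5.4.** *For $n\ge5$, we have $f_1+(n-2)f_2>nf_1$.*

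**Proof.** The function $\varphi(x)=x\log x$ is convex, so its increments increase. Hence
$$n(f_2-f_1)=\varphi(n-1)-\varphi(n-2)-2\ \ge\ \varphi(4)-\varphi(3)-2=\log\frac{64}{27}.$$
Since $(n-2)/n\ge3/5$ and $(64/27)^3>13>5^5/4^4$, we obtain
$$(n-2)(f_2-f_1)\ \ge\ \frac35\log\frac{64}{27}\ >\ \frac15\log\frac{5^5}{4^4}=f(1/5)\ \ge\ f_1 .$$
This rearranges to the claim. $\square$

**Proof of Theorem 4.2.** By Lemma 5.1, an orthonormal basis with no DC vector costs at least $nf_1$, with equality exactly when it consists of offset spikes. For $n\ge3$, Lemma 5.3 identifies these bases as $I_n$ and $R_n$.

It remains to compare $nf_1$ with the cost of an orthonormal basis $B$ that contains a DC vector. By Lemma 5.2, at most one of the other $n-1$ vectors is an offset spike, and the rest are mixed.

**$n\ge5$:** Lemmas 5.1 and 5.4 give $\mathcal C_H(B)\ge f_1+(n-2)f_2>nf_1$. Hence the LSDBs are $I_n$ and $R_n$.

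**$n=4$:** The values of a mixed vector have multiplicities $(2,2)$, $(2,1,1)$ or $(1,1,1,1)$, giving $h=1$, $3/2$ or $2$. If $B$ contains an offset spike, Lemma 5.2 gives $\mathcal C_H(B)\ge f_1+3>3$. Otherwise $\mathcal C_H(B)\ge3$, with equality exactly when all three mixed vectors have multiplicities $(2,2)$. Up to sign, the unit vectors of this type in $\mathbf 1^\perp$ are precisely the three nonconstant Walsh vectors. Since $3<\log(256/27)=4f_1$, the Walsh basis is the only LSDB.

**$n=3$:** A mixed vector has $h=\log3$. So $\mathcal C_H(B)\ge f_1+\log3$, with equality exactly when $B$ contains an offset spike. An offset spike in $\mathbf 1^\perp$ is a multiple of some $\mathbf 1-3\mathbf e_j$, and it determines the third vector up to sign. This gives the listed bases. They cost less than $3f_1$, because $2f_1-\log3=\frac13\log(27/16)>0$.

**$n=2$:** Here $B$ is the Walsh basis, and its cost is $1<2=2f_1$. Its mutual information is $1-\log2=0$, so its coordinates are independent.

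Finally, suppose that some $B\in\mathrm{GL}(n,\mathbf R)$ gives independent coordinates. At most one row of $B^{-1}$ is a DC vector, so at least $n-1$ coordinates take two or more values. By independence, $\mathbf Y$ takes at least $2^{n-1}$ values. But it takes exactly $n$ values, and so $n=2$. $\square$

### 5.4 Proof of Theorem 4.1

**Proof.** The dictionary lies in $\mathrm O(n)$ and, by Theorem 4.2, contains an LSDB of $\mathrm O(n)$. Its LSDBs are therefore those bases of Theorem 4.2 that belong to it. For $n\ge8$ this excludes $R_n$, whose columns have nonzero entries of two different moduli, $1-2/n$ and $2/n$. The statement on independence is part of Theorem 4.2. $\square$

### 5.5 Proof of Theorem 4.3

Given Lemma 5.1, the argument is essentially that of Bénichou and Saito.

**Proof.** The cost of $B$ is the sum of $h$ over the rows of $B^{-1}$, and at most one row is a DC vector. By Lemma 5.1, $\mathcal C_H(B)\ge(n-1)f_1$. Equality holds exactly when one row is a DC vector and the others are offset spikes. Their locations must be distinct, since three independent rows cannot lie in the span of $\mathbf 1$ and $\mathbf e_j$. Giving the unused location the label $1$ yields (4.1).

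Conversely, subtracting multiples of the first row makes (4.1) triangular, with determinant $a\prod_{k\ge2}(c_k-b_k)\ne0$. So every such matrix is invertible and attains the bound, and the condition for $\mathrm{SL}^\pm(n,\mathbf R)$ follows. Solving $\mathbf y=B^{-1}\mathbf x$ gives
$$x_k=d_k(y_k-b_ky_1/a)\quad(k\ge2),\qquad x_1=y_1/a-\sum_{k\ge2}x_k ,$$
which is (4.2). $\square$

### 5.6 Proof of Corollary 4.1

**Proof.** The first assertion was proved at the end of Section 5.3. The classical sequence
$$s_n=nf(1/n)-\log n=\log\Big(1+\frac1{n-1}\Big)^{n-1}$$
increases strictly to $\log\mathrm e$.

Over $\mathrm{GL}(n,\mathbf R)$, the least mutual information is $s_n-f(1/n)$; this includes the value $0$ at $n=2$. The term $f(1/n)$ decreases strictly to $0$.

Over $\mathrm O(n)$, the least values for $n=2,3,4$ are $0<f(1/3)<1$. For $n\ge5$ the least value is $s_n$, and $s_5=\log(625/256)>1$. $\square$

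## 6. Discussion

Why can so much of the original proof be dropped? For a vector with $k\ge3$ distinct values, Appendix A of Bénichou and Saito (2001) proves by induction that $h\ge(1+2(k-2)/n)f_1$. The case they use is $h\ge(1+2/n)f_1$, and their comparison lemma shows that this is weaker than $h\ge f_2$ for $n\ge6$. They use $f_2$ as a common bound in the case $n=5$. Lemma 5.1 shows that it holds for every mixed vector in every dimension, because merging values cannot increase entropy.

The other steps correspond as follows.

| Step | Bénichou and Saito (2001) | Here |
|---|---|---|
| At most one offset spike beside a DC vector | Solving for the entries (Appendix B) | A zero, a positive and a negative entry |
| Only $I_n$ and $R_n$ consist of offset spikes | Excluding repeated locations, then solving for the entries (Appendix C) | The identity $m_j+m_k=2$ |
| Haar-Walsh dictionary | A separate analysis of the best-basis tree (Section 6.4) | A consequence of Theorem 4.2 |
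| No independence for $n\ge3$ | Positivity of an explicit function, shown by plots (Section 6.9) | The inequality $2^{n-1}>n$ |

Some arithmetic at $n=5$ remains, since the lower bound in Lemma 5.4 exceeds $5f_1$ by less than $0.03$ bit. It amounts to the single comparison $(64/27)^3>5^5/4^4$, which then serves for all larger $n$.

The proof relies on each coordinate having a discrete distribution. It does not address the spikes of Gaussian amplitude studied by Saito (2004), whose coordinates are mixtures of Gaussians.
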